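\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}[theorem]

\newcommand{\wick}[1]{{:}\,#1\,{:}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Err}{\mathcal{E}}

\title{\LARGE \bf
Memory Versus Depth in Least Squares Quadratic Neural Networks with Applications to System Theory
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper studies when a long memory can replace depth in a quadratic neural network trained by least squares to predict the output of a dynamical system. Suppose that a bounded ergodic signal has about $n^\rho$ distinguishable segments of length $n$. It is proved that the least squares polynomial predictor of degree $2\lfloor\rho\rfloor+1$ reaches the noise floor as the number of delays grows, for every horizon and every level of measurement noise. No smoothness, mixing, or genericity is assumed, and the degree cannot be lowered. Consequently, $L$ hidden quadratic layers suffice for all such signals if and only if $\rho<2^{L-1}$. For hyperbolic chaotic systems the opposite is proved. At every depth, an open and dense set of smooth outputs has a positive prediction error that no number of delays or neurons can remove, even without noise.
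\end{abstract}

\section{INTRODUCTION}
Quadratic neural networks (QNNs) are attractive in system theory because they have an explicit input-output equation and can be trained to global optimality. The authors of \cite{bartan} showed that the training of a 2-layer QNN is a convex problem. The authors of \cite{source} reduced the training of a 2-layer convolutional QNN (CQNN) to least squares, used it to predict the next output of a system from delayed samples, and proposed the study of deeper networks. A low-degree polynomial in delayed samples fitted by least squares is also the model used in next generation reservoir computing \cite{gauthier}.

Such a model can be enlarged in two ways. With $n$ delays and degree $d$ it has $\binom{n+d}{d}$ weights. Adding delays has a polynomial cost, whereas each added layer doubles $d$. It is therefore important to know whether a fixed depth gives perfect prediction once the memory is long enough and, if so, which depth is needed.

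This paper gives three answers. Theorem~\ref{theo:main} shows that degree $2j-1$ suffices for every signal with $o(n^j)$ distinguishable segments of length $n$. Theorem~\ref{theo:sharp} shows that degree $2j$ can be useless for a signal with $n^{j+o(1)}$ segments. Together they give the exact worst-case depth for every polynomial rate of complexity. Theorem~\ref{theo:chaos} shows that no depth suffices for a generic smooth output of a hyperbolic chaotic system.

Earlier work mostly concerns the two extreme cases. For unrestricted nonlinearities, Takens' theorem \cite{takens} gives exact prediction of generic noise-free systems from finitely many delays, and the authors of \cite{masani} obtained the optimal predictor from polynomials of unbounded degree. For degree one, the error is given by the Szeg\H{o}--Kolmogorov theory \cite{grenander}, from which the case $j=1$ of Theorem~\ref{theo:main} can also be derived. The closest work is \cite{koltai}, which proves that linear least squares prediction becomes exact for a topologically large set of measure-preserving maps and square-integrable outputs. In comparison, Theorem~\ref{theo:main} applies to individual systems, tolerates noise, and covers signals for which linear prediction is useless. Theorem~\ref{theo:chaos} shows that the generic behavior is reversed, at every degree, for smooth outputs of hyperbolic systems. Failures of such models when the true nonlinearity is unknown were observed numerically in \cite{zhang}.

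The notion of complexity used here is a mean-square form of the slow entropy of \cite{katok,ferenczi}. Theorem~\ref{theo:main} is related to the bound of \cite{rao}, by which $n$ bits that are $2j$-wise independent need on the order of $n^j$ sample points. Here independence is replaced by the much weaker property that one prediction error is not zero. Theorem~\ref{theo:sharp} uses the BCH construction of \cite{alon}. Stationary processes of zero entropy with limited independence were constructed earlier in \cite{flaminio}.

Section~\ref{sec:prelim} collects definitions and known lemmas. Sections~\ref{sec:poly}, \ref{sec:sharp}, and \ref{sec:chaos} prove the three theorems. Section~\ref{sec:results} works out their consequences for several systems.

\section{PRELIMINARIES}
\label{sec:prelim}
\subsection{Least Squares Predictors}
A \emph{signal} is a bounded, stationary, and ergodic real sequence $s=(s_t)_{t\in\mathbb{Z}}$. After scaling, $|s_t|\le1$. The main example is
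\begin{equation}
\label{eqn_system}
x_{t+1}=T(x_t),\qquad s_t=h(x_t)
\end{equation}
where $x_0$ is drawn from an ergodic invariant probability measure $\mu$. If $T$ is not invertible, the state sequence is extended to negative times by stationarity. The measurements are $y_t=s_t+w_t$. The noise $w_t$ is i.i.d. and independent of $s$, with mean zero, variance $\nu\ge0$, and finite moments of all orders.

For a degree $d$ and a horizon $m\ge1$, define
\begin{equation}
\label{eqn_error}
\Err_{d,m}=\lim_{n\to\infty}\ \min_{\deg p\le d}E\big(s_m-p(y_0,\dots,y_{1-n})\big)^2
\end{equation}
The minimum is nonincreasing in $n$, so the limit exists. Using the label $y_m$ in place of $s_m$ only adds $\nu$ to the loss. Hence $\Err_{d,m}=0$ means that least squares \emph{reaches the noise floor}. For fixed $n$, the minimum-norm least squares weights computed from one trajectory converge almost surely to a minimizer in (\ref{eqn_error}), by the ergodic theorem.

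Averaging a polynomial in $y$ over the noise gives a polynomial in $s$ of no larger degree. By Jensen's inequality, lower bounds on $\Err_{d,m}$ therefore only need to be proved for $w=0$.

\subsection{Deep Quadratic Networks}
Consider networks with $L$ hidden layers of arbitrary width, biases, and activation $\sigma(z)=az^2+bz+c$ with $a\ne0$. They compute exactly the polynomials of degree at most $2^L$. Indeed, each layer at most doubles the degree. Conversely, $z$ and $z^2$ are affine functions of $\sigma(z)$ and $\sigma(z+1)$, so one layer can form any product through $4pq=(p+q)^2-(p-q)^2$. The limiting error of the globally optimal network is thus $\Err_{2^L,m}$. The CQNNs of \cite{source} form a subclass of the case $L=1$.

\subsection{Complexity of a Signal}
Let $N(n,\epsilon)$ be the smallest size of a set $\mathcal{C}\subset[-1,1]^n$ with
\begin{equation*}
E\,\text{dist}\big((s_1,\dots,s_n),\mathcal{C}\big)^2\le\epsilon^2n
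\end{equation*}
in the Euclidean distance. The \emph{complexity exponent} is
\begin{equation}
\rho=\sup_{\epsilon>0}\ \liminf_{n\to\infty}\frac{\log N(n,\epsilon)}{\log n}
\end{equation}

\subsection{Singular Values and Wick Products}
For a square matrix $A$ with singular values $\varsigma_i$, let
\begin{equation*}
\Theta(A)=\sum_i\varsigma_i^{1/2},\quad \|A\|_*=\sum_i\varsigma_i,\quad \|A\|_F^2=\sum_i\varsigma_i^2
\end{equation*}
The Cauchy--Schwarz and H\"older inequalities give
\begin{align}
\label{eqn_rank}
\Theta(A)&\le\big(\text{rank}(A)\,\|A\|_*\big)^{1/2}\\
\label{eqn_holder}
\|A\|_*&\le\Theta(A)^{2/3}\|A\|_F^{2/3}
\end{align}

\begin{lemma}
\label{lem:weyl}
\cite[Thms. II.3.6, IV.2.14]{bhatia} The eigenvalues of $A$ satisfy $\sum_i|\lambda_i|^{1/2}\le\Theta(A)$. Moreover, $\Theta(A+B)\le\Theta(A)+\Theta(B)$.
\end{lemma}

In particular, if $A$ is block triangular with symmetric diagonal blocks $A_{tt}$, then
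\begin{equation}
\label{eqn_triangular}
\sum_t\Theta(A_{tt})\le\Theta(A)
\end{equation}

For a finite family $(X_i)_{i\in I}$ of random variables with all moments, the Wick product $\wick{X_I}$ is the coefficient of $\prod_i\lambda_i$ in the formal series $e^{\sum\lambda_iX_i}/Ee^{\sum\lambda_iX_i}$. The joint cumulant of the family is denoted by $\kappa(X_I)$.

\begin{lemma}
\label{lem:wick}
\cite{lukkarinen} The Wick product is multilinear and equals $\prod_iX_i$ plus a polynomial of lower degree in the same variables. It has mean zero if $I\neq\emptyset$, and it factors over independent subfamilies. Furthermore,
\begin{equation}
\label{eqn_diagram}
E\big[\wick{X_I}\ \wick{X_J}\big]=\sum_\pi\prod_{B\in\pi}\kappa(X_B)
\end{equation}
where $\pi$ runs over the partitions of the disjoint union of $I$ and $J$ in which every block meets both $I$ and $J$.
\end{lemma}

From here on, $C$ and $c$ denote positive constants that may change from line to line.

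\section{SIGNALS OF POLYNOMIAL COMPLEXITY}
\label{sec:poly}
Throughout this section, $n$ tends to infinity along a fixed sequence. Divide the signal into consecutive windows and form their Kronecker products
\begin{align*}
S_i&=\begin{bmatrix}s_{(i-1)n+1}&\cdots&s_{in}\end{bmatrix}^T\\
\phi_k&=S_1\otimes\cdots\otimes S_k\in\mathbb{R}^{n^k},\qquad\phi_0=1
\end{align*}
Then $|\phi_k|^2\le n^k$. The windows $Y_i$ of the measurements are defined in the same way.

The vector $\phi_k$ is called \emph{compressible} if, for every $\delta>0$ and all large $n$, there is a deterministic orthogonal projection $Q$ such that
\begin{equation}
\label{eqn_compress}
\text{rank}(Q)\le\delta n^k,\qquad E|\phi_k-Q\phi_k|^2\le\delta n^k
\end{equation}
Note that $\phi_0$ is not compressible. The following lemma is the main step. It uses the prediction residual to build a triangular matrix, which passes compressibility down by one degree.

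\begin{lemma}
\label{lem:descent}
Let $k\ge0$. If $\Err_{2k+1,m}>0$ and $\phi_{k+1}$ is compressible, then $\phi_k$ is compressible.
\end{lemma}
\begin{proof}
\emph{Step 1: the residual.} Project $s_0$ onto the closed span of the polynomials of degree at most $2k+1$ in $(y_\tau)_{\tau\le-m}$. The residual is not zero. Let $e_0$ be its multiple with $E[e_0s_0]=1$, and let $e_t$ be the time shifts of $e_0$. For an integer $H\ge m$, set
\begin{equation*}
\bar e_t=E[e_t\mid s],\qquad e_t^H=E[e_t\mid s,(w_\tau)_{\tau\le t-H}]
\end{equation*}
The number $\delta_H=\|e_t^H-\bar e_t\|_{L^2}$ does not depend on $t$, and $\delta_H\to0$ as $H\to\infty$. To see this, approximate $e_0$ in $L^2$ by a function of $s$ and finitely many noise samples. For such a function the two conditional expectations agree when $H$ is large.

\emph{Step 2: the small eigenvalues.} Fix $B\ge1$. Let $P$ project onto the eigenvectors of $E[\phi_k\phi_k^T]$ with eigenvalue at most $B$, and let $g=P\phi_k$. Then
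\begin{equation*}
|g|^2\le n^k,\quad E[gg^T]\le BI,\quad\text{rank}(I-P)\le n^k/B
\end{equation*}
Since $B$ is arbitrary, it is enough to prove $E|g|^2=o(n^k)$ and to take $Q=I-P$ in (\ref{eqn_compress}). Define the symmetric matrices
\begin{align*}
D_t&=E[\bar e_ts_t\,gg^T],\qquad kn<t\le(k+1)n\\
\Gamma&=P\Big(\bigotimes_{i=1}^k\big(Y_iY_i^T-\nu I\big)\Big)P
\end{align*}
The entries of $\Gamma$ are polynomials of degree at most $2k$ in $y_1,\dots,y_{kn}$, and $E[\Gamma\mid s]=gg^T$. Also, $\|\Gamma\|_*\le\prod_i(|Y_i|^2+\nu n)$, so $\|\Gamma\|_*$ has $L^4$ norm at most $Cn^k$. In this proof, $C$ does not depend on $n$ or $H$.

\emph{Step 3: a triangular matrix.} Let $J$ consist of the times in $[kn+H,(k+1)n]$ that lie in one residue class modulo $H$. Define block matrices indexed by $t,\tau\in J$ by
\begin{equation*}
M_{t\tau}=E[\bar e_ts_\tau\,gg^T],\qquad M'_{t\tau}=E[e_t^Hy_\tau\Gamma]
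\end{equation*}
If $\tau<t$, the entries of $y_\tau\Gamma$ have degree at most $2k+1$ and involve only times up to $t-H$. Hence $M'_{t\tau}=E[e_ty_\tau\Gamma]=0$, and (\ref{eqn_triangular}) applies to $M'$.

Let a subscript $J$ denote the vector of samples with times in $J$. Since $E[y_\tau\Gamma\mid s]=s_\tau gg^T$ for $\tau\in J$,
\begin{equation*}
M'-M=E\big[\big((e_J^H-\bar e_J)\,y_J^T\big)\otimes\Gamma\big]
\end{equation*}
H\"older's inequality with exponents $2,4,4$ gives
\begin{equation*}
\|M'-M\|_*\le E\big[|e_J^H-\bar e_J|\,|y_J|\,\|\Gamma\|_*\big]\le C\delta_H|J|n^k
\end{equation*}
In the same way, $\|M'_{tt}-D_t\|_*\le C\delta_Hn^k$. Combining these bounds with (\ref{eqn_rank}), (\ref{eqn_triangular}), and the subadditivity of $\Theta$ yields
\begin{equation}
\label{eqn_diag}
\sum_{t\in J}\Theta(D_t)\le\Theta(M)+C\delta_H^{1/2}|J|n^k
\end{equation}

\emph{Step 4: use of compressibility.} The vector $s_J\otimes g$ equals $V\phi_{k+1}$ for a deterministic matrix $V$ of norm at most one. With $u=\bar e_J\otimes g$, one has $E|u|^2\le Cn^{k+1}$ and
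\begin{equation*}
M=E[u(VQ\phi_{k+1})^T]+E[u(V(I-Q)\phi_{k+1})^T]
\end{equation*}
where $Q$ satisfies (\ref{eqn_compress}) for $\phi_{k+1}$. The first term has rank at most $\delta n^{k+1}$ and nuclear norm at most $Cn^{k+1}$. The second has rank at most $n^{k+1}$ and nuclear norm at most $C\delta^{1/2}n^{k+1}$. As $\delta$ is arbitrary, (\ref{eqn_rank}) gives $\Theta(M)=o(n^{k+1})$.

Now sum (\ref{eqn_diag}) over the $H$ residue classes. Each of the $H-1$ omitted times has $\Theta(D_t)\le Cn^k$. The block diagonal matrix $\Delta$ formed from all the $D_t$ therefore satisfies
\begin{equation*}
\limsup_{n\to\infty}\,n^{-k-1}\Theta(\Delta)\le C\delta_H^{1/2}
\end{equation*}
Since $\Delta$ does not depend on $H$, it follows that $\Theta(\Delta)=o(n^{k+1})$.

\emph{Step 5: the trace.} For any matrix $U$ with $\|U\|_F=1$,
\begin{align*}
\big|E[\bar e_ts_t\,g^TUg]\big|&\le\|\bar e_t\|_{L^2}\,n^{k/2}\big(E|Ug|^2\big)^{1/2}\\
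&\le C(Bn^k)^{1/2}
\end{align*}
Thus $\|\Delta\|_F^2\le CBn^{k+1}$, and (\ref{eqn_holder}) gives $\textbf{Trace}(\Delta)=o(n^{k+1})$. On the other hand,
\begin{equation*}
\frac1n\textbf{Trace}(\Delta)=E\Big[|g|^2\,\frac1n\sum_{t=kn+1}^{(k+1)n}\bar e_ts_t\Big]
\end{equation*}
By stationarity and the mean ergodic theorem, the time average converges in $L^1$ to $E[\bar e_0s_0]=1$. Since $|g|^2\le n^k$, the right side is $E|g|^2+o(n^k)$. Hence $E|g|^2=o(n^k)$.
\end{proof}

\begin{theorem}
\label{theo:main}
Let $j\ge1$ be an integer, and let $s$ be a signal with
\begin{equation}
\label{eqn_hyp}
\liminf_{n\to\infty}\frac{N(n,\epsilon)}{n^j}=0\quad\text{for every }\epsilon>0
\end{equation}
Then $\Err_{2j-1,m}=0$ for every horizon $m$ and every noise level. In particular, degree $2\lfloor\rho\rfloor+1$ reaches the noise floor whenever $\rho<\infty$.
\end{theorem}
\begin{proof}
By (\ref{eqn_hyp}), there are sequences $n'\to\infty$ and $\epsilon\to0$ along which $N(n',\epsilon)=o(n'^j)$. Let $n=\lfloor n'/j\rfloor$. Replace $(s_1,\dots,s_{n'})$ by its nearest point in an optimal set $\mathcal{C}$, and let $\hat S_i$ and $\hat\phi_j$ be the resulting windows and product. Changing one factor at a time gives
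\begin{equation*}
|\phi_j-\hat\phi_j|\le n^{(j-1)/2}\sum_{i=1}^j|S_i-\hat S_i|
\end{equation*}
so $E|\phi_j-\hat\phi_j|^2\le j\epsilon^2n'n^{j-1}=o(n^j)$. The vector $\hat\phi_j$ takes $o(n^j)$ values. Projecting onto their span shows that $\phi_j$ is compressible.

Suppose that $\Err_{2j-1,m}>0$. Then $\Err_{2k+1,m}>0$ for all $k<j$. Applying Lemma~\ref{lem:descent} for $k=j-1,\dots,0$ shows that $\phi_0$ is compressible, which is false. Finally, (\ref{eqn_hyp}) holds for $j=\lfloor\rho\rfloor+1$.
\end{proof}

\begin{remark}[Ergodicity is needed]
Let $s_t=A\cos(\omega t+\varphi)$ with $A\in[0,1]$ and $\omega,\varphi\in[0,2\pi]$ independent and uniform. This sequence is stationary and has $N(n,\epsilon)=O(n)$. A predictor of degree $d$ has the form $\sum_{k\le d}A^kp_k(\omega,\varphi)$. Since $1,A,\dots,A^d$ are linearly independent, a vanishing error would force $p_1\to\cos(\omega m+\varphi)$ in $L^2$. This is impossible because the functions $\cos(\omega t+\varphi)$ are mutually orthogonal.
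\end{remark}

\section{OPTIMALITY OF THE DEGREE}
\label{sec:sharp}
The next construction places BCH codes along a tower of finite fields. The tower makes the signal stationary and ergodic at a negligible cost in complexity.

\begin{theorem}
\label{theo:sharp}
For every integer $j\ge1$ there is a signal with values $\pm1$ such that $\rho=j$ and $\Err_{2j,m}=1$ for every $m$. Thus no predictor of degree $2j$ is better than the constant zero.
\end{theorem}
\begin{proof}
\emph{Construction.} Let $\mathbb{K}_1\subset\mathbb{K}_2\subset\cdots$ be the fields with $2^{k!}$ elements, and let $\mathbb{K}$ be their union. Set $n_k=2^{k!}-1$ and let $\zeta_k$ generate the multiplicative group of $\mathbb{K}_k$. Let $z=(z_k)_{k\ge2}$ have independent digits, with $z_k$ uniform on $\{0,\dots,n_k/n_{k-1}-1\}$. Regard $z$ as the expansion $\sum_kz_kn_{k-1}$, and define $z+t$ by addition with carry. This preserves the law of $z$ and almost surely changes finitely many digits. Put
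\begin{equation*}
x_t=\prod_{k\ge2}\zeta_k^{(z+t)_k-z_k}\in\mathbb{K}\setminus\{0\}
\end{equation*}
The $x_t$ are distinct. Indeed, if $k$ is the last digit at which $z+t$ and $z+t'$ differ, then $x_t/x_{t'}$ is $\zeta_k^i$ times a nonzero element of $\mathbb{K}_{k-1}$, where $0<|i|<n_k/n_{k-1}$. Such a power $\zeta_k^i$ is not in $\mathbb{K}_{k-1}$.

Let $\chi$ be a uniformly random homomorphism from the additive group $\mathbb{K}^j$ to $\{\pm1\}$, and let $\xi$ be a uniform sign, with $z,\xi,\chi$ independent. Define
\begin{equation}
s_t=(-1)^t\,\xi\,\chi\big(x_t,x_t^3,\dots,x_t^{2j-1}\big)
\end{equation}

\emph{Stationarity and ergodicity.} Let $\Lambda_x=\text{diag}(x,x^3,\dots,x^{2j-1})$. The time shift of $s$ is induced by
\begin{equation*}
(z,\xi,\chi)\mapsto(z+1,-\xi,\chi\circ\Lambda_{x_1})
\end{equation*}
which preserves the joint law. The functions $F(z,\xi)\chi(v)$, with $v\in\mathbb{K}^j$ and $F$ depending on $\xi$ and finitely many digits, span a dense subspace of $L^2$. It suffices to show that their time averages converge to constants.

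For $v=0$, this holds because $n_k$ is odd, so that $(z_2,\dots,z_k,\xi)$ cycles through all its $2n_k$ values. For $v\ne0$, condition on $(z,\xi)$. The variables $\chi(\Lambda_{x_t}v)$ and $\chi(\Lambda_{x_{t'}}v)$ are orthogonal unless $\Lambda_{x_t}v=\Lambda_{x_{t'}}v$. For each $t$ this happens for at most $2j-1$ values of $t'$, since it forces $x_{t'}^i=x_t^i$ for a fixed $i\le2j-1$. The time averages therefore tend to zero in $L^2$.

\emph{Prediction error.} Consider a product of $r$ distinct samples of $s$. If $r=2j+1$, its mean is zero because of $\xi$. If $1\le r\le2j$, its mean over $\chi$ is zero unless the power sums of the corresponding $x_t$ vanish in degrees $1,3,\dots,2j-1$. In characteristic two they would then vanish in all degrees $1,\dots,2j$, which contradicts the invertibility of the Vandermonde matrix. Since $s_t^2=1$, the sample $s_m$ is orthogonal to every polynomial of degree at most $2j$ in the other samples. Hence $\Err_{2j,m}=1$.

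\emph{Complexity.} Let $0<\epsilon<1$ and $n=\lfloor\epsilon^2n_k/4\rfloor$. With probability at least $1-\epsilon^2/4$, adding $1,\dots,n$ to $z$ changes no digit beyond the $k^{th}$. In that case $x_1,\dots,x_n$ lie in $\mathbb{K}_k$ and are determined by $z_2,\dots,z_{k-1}$. The segment $(s_1,\dots,s_n)$ is then determined by these digits, $\xi$, and the restriction of $\chi$ to $\mathbb{K}_k^j$. Therefore, as $k\to\infty$,
\begin{equation*}
N(n,\epsilon)\le2n_{k-1}(n_k+1)^j\le2(n_k+1)^{j+1/k}=n^{j+o(1)}
\end{equation*}
This gives $\rho\le j$, and Theorem~\ref{theo:main} excludes $\rho<j$.
\end{proof}

\begin{corollary}
\label{cor:depth}
Let $r\ge0$ and $L\ge1$. The smallest degree that reaches the noise floor for every signal with $\rho\le r$ is $2\lfloor r\rfloor+1$. Quadratic networks with $L$ hidden layers do so if and only if
\begin{equation}
r<2^{L-1}
\end{equation}
\end{corollary}
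\begin{proof}
The degree is sufficient by Theorem~\ref{theo:main}. It is necessary by Theorem~\ref{theo:sharp} with $j=\lfloor r\rfloor$ if $r\ge1$, and by the signal $(-1)^t\xi$ if $r<1$. Finally, $2\lfloor r\rfloor+1\le2^L$ is equivalent to $r<2^{L-1}$.
\end{proof}

\section{CHAOTIC SYSTEMS}
\label{sec:chaos}
Consider (\ref{eqn_system}) on a compact smooth manifold $\mathcal{M}\subset\mathbb{R}^D$ with $T$ Lipschitz. For a finite family of times, $\diam$ denotes the largest time minus the smallest. Two assumptions are made.

(A1) For each $k\ge2$ there are $C$ and $0<\theta<1$ such that, for all $f_i\in C^1(\mathcal{M})$ and all times $t_i$,
\begin{equation*}
\big|\kappa\big(f_1(x_{t_1}),\dots,f_k(x_{t_k})\big)\big|\le C\theta^{\diam(t_1,\dots,t_k)}\prod_i\|f_i\|_{C^1}
\end{equation*}

(A2) Every ball of radius $r$ has $\mu$-measure at most $Cr^c$.

\begin{remark}[Systems covered]
Both assumptions hold for Gibbs measures of H\"older potentials on mixing Axiom A basic sets other than a point \cite{bowen}. This includes the physical measures of mixing Anosov maps and hyperbolic attractors. For (A1), split the times at their largest gap $G$ and approximate each $f_i$ by a function of the Markov symbols within distance $G/3$. By the exponential mixing of the symbols, all joint moments then factor across the gap up to an exponentially small error, and a cumulant vanishes when they factor exactly. For (A2), a ball of radius $r$ lies in a Bowen ball of length proportional to $\log(1/r)$, whose measure is exponentially small in that length. The same reasoning covers smooth expanding maps.
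\end{remark}

Let $\mathcal{I}_d$ be the set of multisets $\alpha$ of integers with $1\le|\alpha|\le d$, and let $\wick{s_\alpha}$ be the Wick product of the samples with times in $\alpha$. For $v\in\ell^2(\mathcal{I}_d)$, define
\begin{equation*}
A_hv=\sum_\alpha v_\alpha\,\wick{s_\alpha},\qquad G_h=A_h^*A_h
\end{equation*}

Norms will be bounded by the Schur test, which states that the norm of a matrix is at most its largest absolute row or column sum. The entry $(\alpha,\beta)$ of $G_h$ is given by (\ref{eqn_diagram}), and each block there contains a time from $\alpha$. The sum over $\beta$ is therefore bounded by finitely many products of the quantities
\begin{equation}
\label{eqn_cumnorm}
\sum_{t_2,\dots,t_k}\big|\kappa(s_0,s_{t_2},\dots,s_{t_k})\big|,\qquad2\le k\le2d
\end{equation}
which are finite by (A1). Thus $G_h$ is bounded and depends continuously on the cumulants in the norms (\ref{eqn_cumnorm}), and hence on $h\in C^1(\mathcal{M})$. The same holds when some factors are samples of another output.

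A multiset is described by its minimum and its shape up to translation. An operator $F$ that commutes with time shifts is therefore block Toeplitz, with blocks $F_u$ acting on the $\ell^2$ space of shapes. Its symbol is $F(\omega)=\sum_uF_ue^{iu\omega}$. When $\sum_u\|F_u\|<\infty$, an inequality between such operators is equivalent to the same inequality between their symbols at every $\omega$. In each term of (\ref{eqn_diagram}),
\begin{equation}
\label{eqn_range}
|\min\alpha-\min\beta|\le\max_{B\in\pi}\diam B
\end{equation}
so the blocks of $G_h$ decay exponentially and $G_h(\omega)$ is analytic.

Fix $1\le q\le\infty$. Let $\mathcal{U}_d$ be the set of $h\in C^q(\mathcal{M})$ for which $G_h\ge\gamma I$ on $\ell^2(\mathcal{I}_d)$ for some $0<\gamma\le1$. This set is open. Let $\mathcal{U}_0=C^q(\mathcal{M})$, with $\gamma=1$. The first lemma confines any failure of this bound to finitely many dimensions. It is modeled on the cluster decomposition of the essential spectrum of many-body operators.

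\begin{lemma}
\label{lem:cluster}
If $h\in\mathcal{U}_{d-1}$, then at degree $d$ and for every $\omega$, either $G_h(\omega)$ is invertible or zero is an isolated eigenvalue of finite multiplicity.
\end{lemma}
\begin{proof}
Divide $\mathbb{Z}$ into intervals of length $R$ with offset $u\in\{1,\dots,R\}$. Consider the process that has the law of $s$ on each interval and is independent across intervals. Let $G^u$ be the Gram operator of its Wick products. Its cumulants equal those of $s$ when all times lie in one interval, and vanish otherwise. A block $B$ is cut for at most a fraction $(\diam B)/R$ of the offsets. By (\ref{eqn_diagram}), (A1), and the Schur test,
\begin{equation*}
\Big\|G_h-\frac1R\sum_uG^u\Big\|\le\frac CR
\end{equation*}
By Lemma~\ref{lem:wick}, Wick products of the new process that meet different sets of intervals are orthogonal. If a multiset meets at least two intervals, it has at most $d-1$ elements in each. The corresponding diagonal block of $G^u$ is a principal submatrix of a tensor product of at most $d$ Gram matrices of degree $d-1$, so it is at least $\gamma^dI$. Hence $G^u\ge\gamma^d(I-\Pi)$, where $\Pi$ projects onto the multisets with $\diam\alpha<R$. For large $R$,
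\begin{equation*}
G_h\ge\tfrac12\gamma^dI-\gamma^d\Pi
\end{equation*}
The symbol of $\Pi$ has finite rank, which proves the claim.
\end{proof}

The next lemma bounds close returns by an argument familiar from \cite{collet}.

\begin{lemma}
\label{lem:return}
$\mu\{x:|x-T^tx|\le r\}\le Cr^c$ for all $t\ge1$ and $r>0$.
\end{lemma}
\begin{proof}
Cover $\mathcal{M}$ by $O(r^{-D})$ grid cubes of side $r\le1$. For each cube take a smooth $0\le f_i\le1$ that equals one within distance $r$ of it, vanishes beyond distance $2r$, and has $\|f_i\|_{C^1}\le C/r$. By (A1) and (A2), the measure in question is at most
\begin{equation*}
\sum_iE[f_i(x_0)f_i(x_t)]\le Cr^c+Cr^{-D-2}\theta^t
\end{equation*}
At the radius $r_l=\theta^{l/(D+3)}$, this is at most $Cr_l^c$ for all $t\ge l$.

Let $\Lambda\ge1$ be a Lipschitz constant of $T$. Given a small $r$, take the largest $l$ with $2l\Lambda^{2l}r\le r_l$. Then $l\ge c\log(1/r)$, which settles the case $t\ge l$. If $t<l$, choose a multiple $t'\in[l,2l]$ of $t$. Then $|x-T^tx|\le r$ implies $|x-T^{t'}x|\le2l\Lambda^{2l}r\le r_l$, and the same bound applies.
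\end{proof}

The third lemma provides smooth outputs that imitate independent white noise.

\begin{lemma}
\label{lem:white}
Fix $h$ and $d$. Let $\kappa$ denote a joint cumulant of order $2\le k\le2d$ in which one or two entries are samples $\psi_t=\psi(x_t)$ and the others are samples of $s$. Let $\kappa^\circ$ be its value when the $\psi_t$ are replaced by i.i.d. standard Gaussian variables independent of $s$. There is a sequence of functions $\psi\in C^\infty(\mathcal{M})$ along which
\begin{equation}
\label{eqn_white}
\sum_{t_2,\dots,t_k}\big(1+\diam(0,t_2,\dots,t_k)\big)^p\,|\kappa-\kappa^\circ|\to0
\end{equation}
for every such cumulant and every $p$.
\end{lemma}
\begin{proof}
Let $\psi$ be a centered Gaussian field on $\mathbb{R}^D$ with covariance $K(x,x')=e^{-R^2|x-x'|^2}$, where $R\ge1$. Expectation over the field is written $\mathbb{E}$. The field is smooth, and the Sobolev embedding gives $\mathbb{E}\|\psi\|_{C^1(\mathcal{M})}^2\le CR^C$. By (A2) and Lemma~\ref{lem:return} with $r=R^{-1/2}$,
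\begin{equation*}
\iint K\,d\mu\,d\mu+\sup_{t\ge1}\int K(x,T^tx)\,d\mu\le CR^{-c}
\end{equation*}
Let $F$ be a product of at most $2d$ samples of $s$. As a function of the field, $E[\psi_tF]$ has mean zero and variance at most $C\iint K$. Likewise, $E[\psi_t\psi_\tau F]$ has mean
\begin{equation*}
E[K(x_t,x_\tau)F]=\mathbf{1}_{t=\tau}E[F]+O(R^{-c})
\end{equation*}
Its variance is at most $C\iint K$, by the formula for Gaussian fourth moments and $0\le K\le1$.

A cumulant is a sum of products of moments, and at most two factors of each product contain $\psi$. Hence $\mathbb{E}|\kappa-\kappa^\circ|\le CR^{-c}$, uniformly in the times. Assumption (A1) also gives $\mathbb{E}|\kappa-\kappa^\circ|\le CR^C\theta^{\diam}$. Use the first bound when $\diam\le(\log R)^2$ and the second otherwise. The expectation of each sum in (\ref{eqn_white}) then tends to zero as $R\to\infty$. Markov's inequality and a diagonal choice of realizations give the sequence.
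\end{proof}

\begin{theorem}
\label{theo:chaos}
Assume (A1) and (A2), and let $1\le q\le\infty$. For every $d$ there is an open and dense set of outputs $h\in C^q(\mathcal{M})$ such that
\begin{equation}
\inf_{m\ge1}\Err_{d,m}>0
\end{equation}
even without noise. Hence, for a residual set of outputs, no quadratic network of fixed depth reaches the noise floor, whatever its width and memory.
\end{theorem}
\begin{proof}
Let $h\in\mathcal{U}_d$, and let $p$ have degree at most $d$ in $(s_t)_{t\le0}$. By Lemma~\ref{lem:wick}, $s_m-p$ is a constant plus $A_hv$, where $v_{\{m\}}=1$. Hence $E(s_m-p)^2\ge\gamma$. It remains to show that the open set $\mathcal{U}_d$ is dense. By induction, it is enough to approximate a given $h\in\mathcal{U}_{d-1}$. Let $\gamma$ now denote its constant at degree $d-1$.

Take $\psi$ from the sequence of Lemma~\ref{lem:white}. By multilinearity,
\begin{equation}
\label{eqn_expand}
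A_{h+\eta\psi}=A_h+\eta W+O(\eta^2)
\end{equation}
in operator norm for each fixed $\psi$. The operator $W$ sends the basis vector $\alpha$ to $\sum_t\alpha(t)\,\wick{\psi_ts_{\alpha-t}}$, where $\alpha(t)$ is the multiplicity of $t$ and $\alpha-t$ removes one copy of it.

\emph{Step 1: $W$ is bounded below.} By (\ref{eqn_white}) and the Schur test, $W^*W$ converges in norm to its value for independent white noise. For white noise, $\wick{\psi_ts_\beta}=\psi_t\,\wick{s_\beta}$, and so
\begin{equation*}
\|Wv\|^2=\sum_t\Big\|\sum_{|\beta|\le d-1}(\beta(t)+1)v_{\beta+t}\,\wick{s_\beta}\Big\|^2\ge\gamma\|v\|^2
\end{equation*}
Here the empty multiset contributes the constant one, which is orthogonal to the other Wick products. Thus $W^*W\ge\frac\gamma2I$ far enough along the sequence.

\emph{Step 2: $W$ is almost orthogonal to the range of $A_h$.} Let $Z=W^*A_h$. It will be shown that
\begin{equation}
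\label{eqn_angle}
Z^*Z\le o(1)\,G_h
\end{equation}
along the sequence. Each term of (\ref{eqn_diagram}) for $Z$ contains a cumulant with exactly one entry $\psi_t$, for which $\kappa^\circ=0$. By (\ref{eqn_range}) and (\ref{eqn_white}), the symbol $Z(\omega)$ and each of its derivatives tend to zero uniformly.

Fix $\omega_0$. By Lemma~\ref{lem:cluster} and the analytic perturbation theory of isolated eigenvalues of self-adjoint operators \cite[Ch.~VII, Sec.~3]{kato}, near $\omega_0$ there are finitely many analytic orthonormal eigenvectors $v_i(\omega)$ of $G_h(\omega)$, with analytic eigenvalues $\lambda_i(\omega)\ge0$, such that $G_h(\omega)\ge cI$ on their orthogonal complement. These objects do not depend on $\psi$. From $Z^*Z\le\|W\|^2G_h$,
\begin{equation*}
\|Z(\omega)v_i(\omega)\|^2\le\|W\|^2\lambda_i(\omega)
\end{equation*}
If $\lambda_i$ vanishes identically, then so does $Zv_i$. Otherwise, $\lambda_i(\omega)$ is comparable to $|\omega-\omega_0|^{2l}$ near $\omega_0$ for an integer $l\ge0$, and $Zv_i$ vanishes to order at least $l$ at $\omega_0$. Its $l^{th}$ derivative tends to zero uniformly, so Taylor's formula gives
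\begin{equation*}
\|Z(\omega)v_i(\omega)\|\le o(1)\,|\omega-\omega_0|^l\le o(1)\,\lambda_i(\omega)^{1/2}
\end{equation*}
On the orthogonal complement it suffices that $\|Z(\omega)\|\to0$. Expanding a vector in the $v_i(\omega)$ and the complement gives $Z(\omega)^*Z(\omega)\le o(1)G_h(\omega)$ on a fixed neighborhood of $\omega_0$. Finitely many such neighborhoods cover the circle, which proves (\ref{eqn_angle}).

\emph{Step 3: the perturbation.} Fix $\psi$ such that $W^*W\ge\frac\gamma2I$ and $Z^*Z\le\frac\gamma4G_h$. For $\eta>0$ and $\|v\|=1$,
\begin{align*}
\|(A_h+\eta W)v\|^2&\ge\|A_hv\|^2-\eta\sqrt\gamma\,\|A_hv\|+\tfrac12\gamma\eta^2\\
&\ge\tfrac14\gamma\eta^2
\end{align*}
By (\ref{eqn_expand}), $h+\eta\psi\in\mathcal{U}_d$ for all small $\eta>0$. Thus $\mathcal{U}_d$ is dense, and $\bigcap_d\mathcal{U}_d$ is residual.
\end{proof}

\begin{remark}[Exceptional outputs]
Genericity cannot be dropped. For the angle doubling map with $h=\cos$, one has $s_{t+1}=2s_t^2-1$. Theorem~\ref{theo:chaos} shows that an arbitrarily small smooth change of the sensor destroys such an exact model, and that more delays cannot restore it.
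\end{remark}

\section{RESULTS}
\label{sec:results}
\subsection{Systems with Polynomial Sensitivity}
Let (\ref{eqn_system}) evolve on a compact manifold of dimension $k$, and suppose that
\begin{equation*}
|T^tx-T^tx'|\le Ct^\lambda|x-x'|,\qquad t\ge1
\end{equation*}
for some $\lambda\ge0$. Let $h$ be any bounded measurable output, and approximate it within $\epsilon/2$ in $L^2(\mu)$ by a Lipschitz function. The outputs of this function along the orbits of a net with spacing $cn^{-\lambda}$ form an admissible set $\mathcal{C}$, so $\rho\le\lambda k$. By Theorem~\ref{theo:main}, degree $2\lfloor\lambda k\rfloor+1$ reaches the noise floor. The degree does not depend on the sensor, which may be saturated or quantized.

Counting orbits directly can give a better bound. The first $n$ iterates of an interval exchange are all translations on each of $O(n)$ intervals, so $\rho\le1$. The time-one map of the horocycle flow of a compact hyperbolic surface has $\rho\le3$ \cite{kanigowski}. Table~\ref{tab:examples} lists the resulting degrees and depths.

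\begin{table}[t]
\centering
\caption{Degree and number of hidden layers sufficient to reach the noise floor}
\begin{tabular}{| c | c c c |}
\hline
System and output & $\rho$ & Degree & Layers\\
\hline
Torus rotation, any output & $0$ & 1 & 0\\
Linear chirp, any waveform & $\le1$ & 3 & 2\\
Interval exchange, any output & $\le1$ & 3 & 2\\
Horocycle map, any output & $\le3$ & 7 & 3\\
Anosov map, generic output & $\infty$ & none & none\\
\hline
\end{tabular}
\label{tab:examples}
\end{table}

\subsection{A Signal That Needs Exactly Two Hidden Layers}
Consider the sampled linear chirp
\begin{equation*}
s_t=\cos2\pi(\alpha t^2+\omega t+\varphi)
\end{equation*}
with $\alpha$ irrational and $(\varphi,\omega)$ uniform on the torus. It is an output of the ergodic map $(\varphi,\omega)\mapsto(\varphi+\omega+\alpha,\omega+2\alpha)$. Distinct samples are uncorrelated and all odd moments vanish, so $\Err_{2,m}=E[s_m^2]=1/2$. No 2-layer QNN or CQNN therefore improves on the constant zero, for any memory and filter size. On the other hand, quantizing $\varphi$ with step $c\epsilon$ and $\omega$ with step $c\epsilon/n$ gives $N(n,\epsilon)=O(n)$. By Theorem~\ref{theo:main}, one additional hidden layer reaches the noise floor. This remains true when the cosine is replaced by any bounded measurable waveform of the same period.

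\section{CONCLUSIONS}
For signals of polynomial complexity, memory can replace all but a fixed amount of depth, and $L$ hidden quadratic layers suffice in the worst case exactly when $\rho<2^{L-1}$. For generic smooth outputs of hyperbolic chaotic systems, the depth must grow without bound as the required error decreases. The results concern the limit of long memory and give no rate of convergence in the number of delays. The positive results place no restriction on the filter size, whereas the negative results hold for every filter size. Individual systems whose complexity is superpolynomial and which do not satisfy (A1) and (A2) are not classified here.

\end{document}
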